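# Settling time limits of recursive Lyapunov-based controllers for perturbed integrator chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homogeneous controllers for a perturbed chain of $r$ integrators are commonly built one integrator at a time, together with a Lyapunov function. We bound from below the actual worst-case settling time of such designs on a sublevel set, normalized by the size of the output and the available control amplitude. To each Lyapunov function we attach an integer $d$, its depth. The best normalized settling time at depth $d$ is $r\,e^{\Theta(r/d)}$, up to absolute constant factors. The usual nested constructions have depth one. They are therefore exponentially slow for all admissible gains, weights and exponents, although a time of order $r$ is achievable. For the two Lyapunov functions used by Laghrouche, Harmouche and Chitour, with negative degree and large $r$, the last gain and the settling time are at least doubly exponential in $r$. These lower bounds concern controllers certified by the Lyapunov functions in question.

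## I. Introduction

Higher order sliding mode control amounts to steering a perturbed integrator chain to the origin in finite time. Bounded controllers of arbitrary order were given in [1], and time-optimal reaching laws were studied in [2]. In [3], a homogeneous feedback for the pure chain was constructed recursively, along with a Lyapunov function. A similar recursion was applied to uncertain triangular systems in [4].

Laghrouche, Harmouche and Chitour [5] introduced a variant of the feedback of [3] and extended both feedbacks to the perturbed chain. They changed the homogeneity degree to reduce the amplitude of the discontinuity, and they put forward the analytical tuning of the gains as a benefit of the Lyapunov function. Recursive Lyapunov functions were later obtained for further families of sliding mode controllers in [6] and [7]. In [8], the feedback of [3] was used with a continuously varying degree. In these recursions, each gain is taken large enough with respect to the previous ones. We are not aware of an earlier lower bound on the cost of this procedure as the order grows.

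In this paper, we determine the order of that cost. Convergence can always be accelerated by rescaling time [5], [9], at the price of a larger control, so we compare designs at equal amplitude. We show that a single geometric feature of the recursive Lyapunov functions forces a settling time exponential in the order. We also find how far this feature must be relaxed to remove the loss. The matching controllers are defined through an implicit Lyapunov function, a method due to Korobov [10] and developed for integrator chains in [11]. The new ingredient in their construction is a banded matrix that solves the required inequalities with constants uniform in the order.

Section II formulates the problem. Section III proves the lower bound and constructs the matching controllers. Section IV treats the controllers of [5], Section V gives numerical values, and Section VI concludes.

## II. Problem formulation, motivation and contribution

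### A. Problem formulation

For $r\ge2$, consider

$$\dot z_i=z_{i+1}\quad(1\le i<r),\qquad \dot z_r=\varphi(t)+\gamma(t)u,\tag{1}$$

where $|\varphi|\le\bar\varphi$ and $0<\gamma_m\le\gamma\le\gamma_M$. The pure chain is the case $\varphi=0$, $\gamma=1$. Let $u(z)$ be a measurable, locally bounded feedback, and let $\mathcal U(z)$ be its Filippov set [12]. The closed loop is the inclusion

$$\dot z_i=z_{i+1}\quad(i<r),\qquad \dot z_r\in[-\bar\varphi,\bar\varphi]+[\gamma_m,\gamma_M]\,\mathcal U(z).\tag{2}$$

**Definition 1.** A *design* consists of a feedback $u$, a continuous, positive definite and radially unbounded function $V$, and a number $M>M_{min}:=\bar\varphi/\gamma_m$, such that:

- no solution of (2) leaves $K=\{V\le1\}$;
- $\mathcal U(z)\subset[-M,M]$ for $z\in K$.

Let $T\in(0,\infty]$ be the supremum of the times at which solutions starting in $K$ first reach the origin. We set

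$$A=\max_K|z_1|,\qquad U=\gamma_mM-\bar\varphi,\qquad \tau=(A/U)^{1/r},\qquad S=T/\tau.\tag{3}$$

Here $U$ is the control authority left after compensating the perturbation, and $\tau$ is the time unit determined by $A$ and $U$. The *normalized settling time* $S$ is unchanged when time or the output is rescaled. It refers to the solutions themselves, not to an estimate derived from $V$. Any other sublevel set is treated by multiplying $V$ by a constant.

### B. Motivation behind the notion of depth

We first recall the controllers of [3], [5]. Write $\lfloor x\rceil^a=|x|^a\operatorname{sign}x$. For $\kappa\in[-1/r,0]$, set $p_i=1+(i-1)\kappa$ and $q_i=p_{i+1}/p_i$. Given gains $l_i>0$, define $v_0=0$ and

$$w_i=\lfloor z_i\rceil^{a_i}-\lfloor v_{i-1}\rceil^{a_i},\qquad v_i=-l_i\lfloor w_i\rceil^{q_i/a_i},\qquad \omega=v_r,\tag{4}$$

$$W_i=\int_{v_{i-1}}^{z_i}\big(\lfloor s\rceil^{a_i}-\lfloor v_{i-1}\rceil^{a_i}\big)\,ds,\qquad V=\sum_{i=1}^rW_i^{\delta_i}.\tag{5}$$

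Two choices of exponents are used:

- *Hong's pair:* $a_i=(2+\kappa)/p_i-1$ and $\delta_i=1$.
- *The modified pair:* $a_i=c/p_i$ and $\delta_i=(c+1)/(c+p_i)$, where $c\ge1$.

The feedback applied to (1) is

$$u=(\omega+\bar\varphi\operatorname{sign}\omega)/\gamma_m.\tag{6}$$

The functions $\omega$ and $\partial V/\partial z_r$ have opposite signs, which is the geometric condition of [5, Theorem 4]. Hence $\dot V$ along (2) is at most its value along the pure chain closed by $\omega$.

Each virtual control $v_i$ in (4) vanishes as soon as the last error $z_i-v_{i-1}$ does. The next definition records a consequence of this fact without reference to any formula.

**Definition 2.** Let $d\ge1$ be an integer. A function $V$ has *depth at most $d$* if, for every $z$ and every $i\ge1$, there is a point $z'$ with $V(z')\le V(z)$ and

$$z'_k=z_k\quad(k\le i),\qquad z'_k=0\quad(k>i+d).\tag{7}$$

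A set $K$ has depth at most $d$ if, for every $z\in K$ and $i\ge 1$, some $z'\in K$ satisfies (7).

Every function on $\mathbb R^r$ has depth at most $r$. A bound on the depth passes from a function to its sublevel sets.

**Lemma 1.** Let $v_i(z_1,\dots,z_i)$ be arbitrary virtual controls, with errors $e_i=z_i-v_{i-1}$. Let $V=\sum_iF_i(z_1,\dots,z_i)$, where $F_i\ge0$ and $F_i=0$ when $e_i=0$. Assume that, for $d<i<r$, one has $v_i=0$ whenever $e_{i-d+1}=\dots=e_i=0$. Then $V$ has depth at most $d$.

*Proof.* Keep the first $i$ coordinates, and set successively $z'_k=v_{k-1}(z'_1,\dots,z'_{k-1})$ for $k>i$. The terms $F_1,\dots,F_i$ are unchanged and the others vanish. If $k>i+d$, then $e_{k-d},\dots,e_{k-1}$ vanish at $z'$, so $z'_k=0$. ∎

Thus (5) has depth one, even after its terms are given arbitrary positive weights or powers. The same holds for the recursive functions of [4], [6], [7]. Larger values of $d$ cover recursions in which each virtual control combines the last $d$ errors. Backstepping with exact cancellation of $\dot v_{i-1}$ involves all the errors and is not restricted in this way.

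### C. Contribution

Let $S^*(r,d)$ be the infimum of $S$ over all designs whose function $V$ has depth at most $d$. Theorems 1 and 2 give

$$e^{-13}\,r\,e^{r/(200d)}\ \le\ S^*(r,d)\ \le\ e^{12}\,r\,e^{8r/d}\qquad(1\le d\le r).\tag{8}$$

The lower bound needs no homogeneity, convexity or smoothness. The upper bound is achieved by a bounded homogeneous sliding mode controller. In particular, a settling time polynomial in $r$ is possible exactly when $d$ is at least of order $r/\log r$.

For the particular functions (5), with $\kappa<0$ and $r$ large, Theorem 3 gives a doubly exponential lower bound. The constants in (8) and in Theorem 3 are not optimized, and these results describe growth with $r$. Proposition 2 gives bounds that are effective at small orders, for gains that also have to work at $\kappa=0$.

## III. Lower bound and controller design

### A. Useful lemmas

We use V. A. Markov's inequality [13]. If $P$ is a polynomial of degree at most $n$ and $1\le k\le n$, then

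$$|P^{(k)}(0)|\le\Big(\frac2t\Big)^k\prod_{i=0}^{k-1}\frac{n^2-i^2}{2i+1}\ \max_{[0,t]}|P|.\tag{9}$$

The product is at most $n^{2k}/k!$. For $n=2d$ and $k=d$, it equals $2^d\prod_{i=0}^{d-1}(2d+i)$, which is at most $(5d)^d$.

The following Landau–Kolmogorov inequality and its proof are classical.

**Lemma 2.** Let $a,b>0$. Suppose that $x^{(n-1)}$ is locally absolutely continuous on $[0,\infty)$, with $|x|\le a$ and $|x^{(n)}|\le b$. For $1\le k<n$,

$$|x^{(k)}(0)|\le2\,\frac{(2en)^k}{k!}\,a^{1-k/n}b^{k/n}\le e^{4n}a^{1-k/n}b^{k/n}.$$

*Proof.* Take $t=(n!\,a/b)^{1/n}\ge(n/e)(a/b)^{1/n}$. The Taylor polynomial of $x$ of order $n-1$ is bounded by $2a$ on $[0,t]$, and (9) gives the first inequality. Its constant increases with $k$, so it is at most $2(2e^2)^n\le e^{4n}$. ∎

We next introduce the matrices used in the design. Fix $1\le d\le r$ and $\kappa\in[-1/r,0)$. Set $\alpha=4/d$ and

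$$g_{ij}=\begin{cases}(-1)^{i+j}e^{\alpha(i+j-2)^2}&\text{if }|i-j|\le d,\\0&\text{otherwise.}\end{cases}$$

Define the $r\times r$ matrices $D=\operatorname{diag}(p_i)$, $\Delta=\operatorname{diag}(e^{2\alpha(i-1)^2})$ and

$$G=(g_{ij}),\qquad X=\Big(\frac{g_{ij}}{p_i+p_j}\Big),\qquad Y=\Big(\frac{g_{i+1,j}}{p_{i+1}+p_j}\Big).\tag{10}$$

All the denominators are at least $1/r$.

**Lemma 3.** One has

$$DX+XD=G>0,\qquad Y+Y^T\le-e^{-9}G,\qquad X\ge\tfrac16e^{-d}\Delta^2.$$

*Proof.* The identity is immediate. Put $G'=(-g_{i+1,j})$. Let $H$ and $H'$ be the versions of $G$ and $G'$ without truncation:

$$H_{ij}=(-1)^{i+j}e^{\alpha(i+j-2)^2},\qquad H'_{ij}=(-1)^{i+j}e^{\alpha(i+j-1)^2}.$$

*Step 1: effect of the truncation.* Since $(a+b)^2=2a^2+2b^2-(a-b)^2$, both $H$ and $H'$ are diagonally congruent to $\Theta=(e^{-\alpha(i-j)^2})$. For $H$, the congruence is $\Delta$ up to signs. By Poisson summation, the symbol of the Toeplitz matrix $\Theta$ is

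$$\sum_{k\in\mathbb Z}e^{-\alpha k^2}\cos k\theta=\sqrt{\frac\pi\alpha}\sum_{n\in\mathbb Z}e^{-(\theta+2\pi n)^2/(4\alpha)}\ge\sqrt{\frac{\pi d}4}\,e^{-\pi^2d/16}\ge e^{-d}.$$

Hence $\Theta\ge e^{-d}I$ and $H\ge e^{-d}\Delta^2$.

Both truncations remove only entries with $|i-j|\ge d$. After the congruence, the removed part has row and column sums, and therefore norm, at most

$$2\sum_{k\ge d}e^{-\alpha k^2}\le\frac{2e^{-4d}}{1-e^{-8}}\le\tfrac12e^{-d}.$$

It follows that

$$\tfrac12H\le G\le\tfrac32H,\qquad G'+G'^T\ge H'.\tag{11}$$

*Step 2: moment estimates.* We claim that

$$H'\ge e^{-7}H,\qquad DH+HD\le3H.\tag{12}$$

Let $y$ be a centered Gaussian variable of variance $2\alpha$, so that $\mathbb E\,e^{ny}=e^{\alpha n^2}$. Take $\xi$ with $\xi^TH\xi=1$, and put $P(y)=\sum_i\xi_i(-e^y)^{i-1}$. Then $\mathbb E P^2=1$ and $\xi^TH'\xi=\mathbb E[e^yP^2]$.

For $y<-5$, the Cauchy–Schwarz inequality and Step 1 give $P^2\le2|\xi|^2\le2e^d$. In the same range, $e^{-y}\le e^{-dy-5(d-1)}$. Therefore

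$$\mathbb E[e^{-y}P^2]\le e^5+2e^de^{-5(d-1)}e^{4d}=3e^5\le e^7.$$

Jensen's inequality, for the probability measure with density $P^2$ with respect to the law of $y$, gives $\mathbb E[yP^2]\ge-7$ and then $\mathbb E[e^yP^2]\ge e^{-7}$. This is the first claim. Gaussian integration by parts gives the second:

$$\xi^T(DH+HD)\xi=2+\kappa\,\mathbb E[(P^2)']=2+\frac{\kappa}{2\alpha}\mathbb E[yP^2]\le2+\frac78|\kappa|d\le3.$$

*Step 3: averaging over the dilations.* By (12), $s^{-3}s^DHs^D$ is nonincreasing in $s$. Thus $s^DHs^D\ge s^3H$ for $0<s\le1$. Entry by entry,

$$X=\int_0^1s^DGs^D\,\frac{ds}s,\qquad -Y=\int_0^1s^\kappa s^DG's^D\,\frac{ds}s.$$

Using (11), (12) and $s^\kappa\ge1$, we obtain $X\ge H/6\ge e^{-d}\Delta^2/6$ and $-(Y+Y^T)\ge e^{-7}H/3\ge e^{-9}G$. ∎

### B. Invariant sets of a pure integrator chain

At a point of the form (7), a long block of coordinates vanishes, and the control needs time to act through that block. If the point lies in an invariant set, the lower coordinates must move slowly enough to tolerate this delay. The next result accumulates this effect along the chain.

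**Proposition 1.** Let $n\ge2$ and $U>0$, and let $K\subset\mathbb R^n$ be a compact neighborhood of $0$ of depth at most $d$. Call a solution of the pure chain of length $n$ *admissible* if it stays in $K$ for all $t\ge0$ and satisfies $|\dot z_n|\le U$. Assume that an admissible solution starts at every point of $K$. Put $A=\max_K|z_1|$ and $\tau=(A/U)^{1/n}$. Then:

(i) $\max_K|z_2|\le e^{14}\,n\,e^{-n/(200d)}A/\tau$.

(ii) Every admissible solution with $|z_1(0)|=A$ and $z(t_0)=0$ satisfies $t_0\ge e^{-13}\,n\,e^{n/(200d)}\tau$.

*Proof.* Rescaling time and the output preserves depth, so assume $A=U=1$. Put $m_j=\max_K|z_{j+1}|$ for $0\le j<n$, and $m_n=1$. Lemma 2 gives $m_j\le e^{4n}$. Set $N=100d$, and let $j\in\{0,\dots,n\}$ maximize

$$f_j=\log m_j+j(n-j)/N.$$

*Step 1: the maximum is near an end of the chain.* Suppose that $d\le j\le n-N+d$. Put $\lambda=e^{-(n-2j)/N}$. The inequality $f_{j+k}\le f_j$ reads

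$$m_{j+k}\le m_j\lambda^ke^{k^2/N}\qquad(-j\le k\le n-j).\tag{13}$$

By the depth assumption, $K$ contains a point with $|z_{j+1}|=m_j$ and $z_k=0$ for $k>j+1+d$. Take an admissible solution from this point, and put

$$x(t)=\lambda^dz_{j+1-d}(t/\lambda)/m_j.$$

Then $|x^{(d)}(0)|=1$, and $x^{(k)}(0)=0$ for $2d<k<N$. By (13), $|x|\le e^{d/100}$ and $|x^{(N)}|\le e^N$.

The Taylor polynomial $P$ of $x$ of order $N-1$ thus has degree at most $2d$. On $[0,13d]$,

$$|x-P|\le\frac{e^N(13d)^N}{N!}\le(0.13\,e^2)^N<0.02.$$

So $|P|\le e^{d/100}+0.02\le1.04^d$ on that interval. Now (9) gives

$$1=|P^{(d)}(0)|\le\Big(\frac2{13d}\Big)^d(5d)^d\,1.04^d=0.8^d,$$

a contradiction.

*Step 2: conclusion.* By Step 1, either $j<d$ or $n-j<N$. In both cases $j(n-j)/N\le n$, so $f_k\le5n$ for all $k$. For $k=\lceil n/2\rceil$, this yields

$$m_k^{1/k}\le e^{5n/k-(n-k)/N}\le e^{11-n/(200d)}.\tag{14}$$

Lemma 2 at order $k$ gives $m_1\le4ek\,m_k^{1/k}$, an inequality that is trivial if $k=1$. With (14), this proves (i).

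For (ii), Taylor's formula at $t_0$ gives $1=|z_1(0)|\le m_kt_0^k/k!$. Hence $t_0\ge(k/e)\,m_k^{-1/k}$, and (14) applies again. ∎

### C. Lower bound for a perturbed integrator chain

**Theorem 1.** Consider a design whose function $V$ has depth at most $d$. From every $z^0\in K$ with $|z^0_1|=A$, some solution of (2) does not reach the origin before time $e^{-13}\,r\,e^{r/(200d)}\tau$. In particular,

$$S\ge e^{-13}\,r\,e^{r/(200d)}.$$

*Proof.* Let $\operatorname{sat}$ denote the projection onto $[-1,1]$. Replace the last relation of (2) by

$$\dot z_r\in\{\gamma_mv-\bar\varphi\operatorname{sat}(v/M):\ v\in\mathcal U(z)\}.$$

The right-hand side is upper semicontinuous, and its values are nonempty compact intervals. Solutions therefore exist from every point [12]. They also solve (2), so those starting in $K$ stay there and are defined for all $t\ge0$. On $K$ they satisfy $|\dot z_r|\le\gamma_mM-\bar\varphi=U$. Proposition 1 applies with $n=r$. ∎

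Only the closed loop near $K$ matters here. The theorem thus also applies to the switched controllers of [5], on the sublevel sets inside their switching surface.

### D. A controller which attains the bound

Let $X$ be given by (10). For $z\ne0$, define $\rho=\rho(z)>0$ and $\xi=\xi(z)$ by

$$(\rho^{-D}z)^TX^{-1}(\rho^{-D}z)=1,\qquad \xi=X^{-1}\rho^{-D}z.\tag{15}$$

Set $\rho(0)=\omega(0)=0$ and

$$V=\rho^2,\qquad \omega=-L\,\rho^{1+r\kappa}\operatorname{sign}\xi_r,\qquad L=e^{2r+8r^2/d}.\tag{16}$$

**Theorem 2.** Let $1\le d\le r$ and $\kappa\in[-1/r,0)$. The function $V$ in (16) is well defined, of class $C^1$, homogeneous for the weights $p_i$, and of depth at most $d$. The feedback (6), (16) stabilizes (1) globally in finite time. With $M=(L+\bar\varphi)/\gamma_m$, they form a design for which

$$S\le e^{12}\,|\kappa|^{-1}e^{8r/d}.$$

For $\kappa=-1/r$, the feedback is bounded by $M$ on $\mathbb R^r$. For $\kappa>-1/r$, its amplitude tends to $M_{min}$ at the origin.

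*Proof.* *Step 1: the function.* The left side of the first equation in (15) has derivative $-\xi^TG\xi<0$ with respect to $\log\rho$, and it decreases from $\infty$ to $0$. Hence $\rho$ is well defined, smooth off the origin and homogeneous of degree one, with

$$\nabla\rho=2\rho\,\rho^{-D}\xi/(\xi^TG\xi).\tag{17}$$

The partial derivatives of $V$ have degrees $2-p_i>0$, so $V$ is also $C^1$ at the origin.

*Step 2: the depth.* For $s>0$, the set $\{\rho\le s\}$ is the ellipsoid $\{z^TZ^{-1}z\le1\}$, where $Z=s^DXs^D$. The entries of $Z$ with $|i-j|>d$ vanish.

Given $z$ in this ellipsoid and an index $i$, choose $b$ supported on the first $i$ coordinates so that $z'=Zb$ agrees with $z$ on those coordinates. This is possible because $Z>0$, and $z'$ satisfies (7). Moreover $(z-z')^TZ^{-1}z'=(z-z')^Tb=0$, so $z'$ also lies in the ellipsoid. Taking $s=\rho(z)$ proves the depth property.

*Step 3: the decrease.* Since $\xi^TX\xi=1$, Lemma 3 gives $|\Delta\xi|^2\le6e^d$. Also $|Y_{rj}|\le re^{2\alpha r^2}\Delta_{jj}$. Therefore

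$$|(Y\xi)_r|\le r^{3/2}\sqrt{6e^d}\,e^{8r^2/d}\le L.$$

Along any solution of (2), away from the origin, (6) and (16) give

$$\xi_r\dot z_r\le-L\rho^{p_{r+1}}|\xi_r|.\tag{18}$$

Hence $\rho^{-p_r}\xi_r\dot z_r\le\rho^\kappa\xi_r(Y\xi)_r$. For $i<r$, we have $\rho^{-p_i}\dot z_i=\rho^\kappa(X\xi)_{i+1}=\rho^\kappa(Y\xi)_i$. By (17) and Lemma 3,

$$\dot\rho\le\rho^{1+\kappa}\,\frac{\xi^T(Y+Y^T)\xi}{\xi^TG\xi}\le-e^{-9}\rho^{1+\kappa}.$$

This proves global finite-time stability, the invariance of $K$, and $T\le e^9/|\kappa|$.

Finally, $A=\sqrt{X_{11}}=1/\sqrt2$ and $U=L$. Thus $S\le e^9|\kappa|^{-1}(\sqrt2L)^{1/r}\le e^{12}|\kappa|^{-1}e^{8r/d}$. The statements on the amplitude follow from (16). ∎

Taking $\kappa=-1/r$ completes the proof of (8). Taking $\kappa=-1/(2r)$ gives the minimum amplitude property of [5] with only twice that upper bound. By (17), the pair (16) also satisfies the geometric condition of [5]. Neither of these two properties is therefore responsible for the exponential loss.

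## IV. Discussion of special cases

### A. Designs of depth one

At depth one, the loss can be seen from a single initial state, and also in the gains.

**Corollary 1.** There is an absolute constant $C$ such that the following hold for every design of depth one.

(i) There is a state $z^0\in K$ from which some solution of (2) needs time at least $e^{-13}re^{r/200}\tau$ to reach the origin. Another feedback, bounded by the same $M$, steers $z^0$ to the origin within time $Cr\tau$ for all perturbations.

(ii) Suppose that the feedback is (4), (6) with $\kappa=-1/r$, and that $V$ is any function as in Lemma 1 for the virtual controls (4). Then

$$l_r/l_1^r\ge\big(e^{r/200-14}/r\big)^r.$$

*Proof.* (i) Normalize $A=U=1$. By the depth property, $K$ contains a point $z^0=(\pm1,w,0,\dots,0)$, to which Theorem 1 applies. Proposition 1(i) gives $|w|\le e^{14}r$.

Take $\omega$ from (16) with $d=r$ and $\kappa=-1/r$, so that $L=e^{10r}$. By Lemma 3, $\{\rho\le1\}$ contains the ball of radius $(6e^r)^{-1/2}$. Put $\tilde z_i(t)=Ls^{i-1-r}z_i(st)$ and use the feedback $M\operatorname{sign}\omega(\tilde z)$. Then $\tilde z$ is a solution of the chain and satisfies (18).

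Its initial value $(\pm Ls^{-r},Ls^{1-r}w,0,\dots,0)$ lies in that ball when $s$ is a large enough absolute constant. Hence $z$ reaches the origin within time $se^9r$.

(ii) We may take $U=l_r$. By the proof of Lemma 1, $K$ contains a point with $|z_1|=A$ and $|z_2|=|v_1|=l_1A^{1-1/r}$. The claim is then Proposition 1(i). ∎

### B. Hong's pair and the modified pair

The functions (5) contain no adjustable weights, and this costs a second exponential.

**Theorem 3.** There is an absolute constant $r_0$ with the following property. Let $r\ge r_0$ and $\kappa\in[-1/r,0)$. Take Hong's pair, or the modified pair with any $c\ge1$. Assume that the function (5) is nonincreasing along the pure chain closed by $\omega$. Then

$$l_r\ge2^{(3/2)^{r-r_0}},$$

and every design formed by (5) and (6) satisfies

$$S\ge2^{(3/2)^{r-r_0}/r}.$$

One may take $r_0=8100$.

The proof uses Proposition 1 to find one large gain, and the following lemma to propagate it.

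**Lemma 4.** Under the assumptions of Theorem 3, but with any $r\ge4$, let $3\le i<r$ and $l_i\ge8$. Then $l_{i+1}\ge(l_i/8)^{3/2}$.

*Proof.* For both pairs, $a_k>1$ for $k\ge2$, $1\le\delta_k\le2$ and $0\le q_k\le1$. For $k<r$, we also have $q_k\ge1/2$ and $\theta_k:=q_ka_{k+1}/a_k\ge1$. Put

$$\sigma_k=\lfloor v_k\rceil^{a_{k+1}}=-l_k^{a_{k+1}}\lfloor w_k\rceil^{\theta_k}.$$

The function $\sigma_1$ is a multiple of $\lfloor z_1\rceil^{q_1a_2}$, with $q_1a_2\ge1$. By induction, all the $\sigma_k$ are $C^1$. Furthermore, $W_{k+1}$ is a $C^1$ function of $(z_{k+1},\sigma_k)$, with partial derivatives $w_{k+1}$ and $v_k-z_{k+1}$. Thus $V$ is $C^1$.

Write $l=l_i$ and $b=a_{i+1}$. Consider the point

$$z_1=\dots=z_{i-1}=0,\qquad z_i=1,\qquad z_{i+1}=-l(1+h),\qquad z_k=v_{k-1}\quad(k\ge i+2),$$

where $h>0$ is chosen so that $W_{i+1}=1$. At this point $v_i=-l$ and $\dot z_{i+1}=v_{i+1}$.

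The terms $W_k$ with $k\ge i+2$ are at their minimum, so their gradients vanish. For $k<i-1$ we have $\dot z_k=0$. Also $\partial V/\partial z_{i-1}=0$. Indeed, $V$ depends on $z_{i-1}$ only through $W_{i-1}$ and $\sigma_{i-1}$, and both have zero derivative there because $a_{i-1}>1$.

Put $\eta=bl^bh$ and $w=|w_{i+1}|=l^b((1+h)^b-1)$, so that $w\ge\eta$. The remaining derivatives satisfy

$$0\le\frac{\partial W_i^{\delta_i}}{\partial z_i}\le2,\qquad \frac{\partial W_{i+1}}{\partial z_i}=-q_il\eta,\qquad \frac{\partial W_{i+1}}{\partial z_{i+1}}=-w.$$

Dividing $\dot V\le0$ by $\delta_{i+1}$ therefore gives

$$l_{i+1}\,w^{1+q_{i+1}/b}\ge l(1+h)\big(\tfrac12l\eta-2\big).\tag{19}$$

The integrand of $W_{i+1}$ is convex in $|s|$ on the interval of integration, so

$$\tfrac12\eta lh\le W_{i+1}=1\le\tfrac12wlh.$$

The left inequality means $\eta^2\le2bl^{b-1}$. Since $b\le8^{b-1}\le l^{b-1}$, we get $bh=\eta l^{-b}\le\sqrt2/l<1$. Hence $w\le l^b(e^{bh}-1)\le2\eta$. The right inequality then gives $\eta^2\ge bl^{b-1}\ge1$. Consequently,

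$$w^{q_{i+1}/b}\le(2\eta)^{1/b}\le(8b)^{1/(2b)}\,l^{1/2}\le\sqrt{8l}.$$

Since $l\eta\ge8$, inequality (19) yields $2\eta\sqrt{8l}\;l_{i+1}\ge l^2\eta/4$, which is the claim. ∎

*Proof of Theorem 3.* Let $K=\{V\le1\}$. For $j<r$, put $m_j=\max_K|z_{j+1}|$ and $\lambda_j=m_j/m_{j-1}$.

*Step 1: the size of $K$.* The point with $z_1=\dots=z_j=0$, $z_{j+1}=1$ and all later errors zero belongs to $K$. Hence $m_j\ge1$. Also $W_1\le1$ on $K$, which gives $m_0\le2$.

For $a\ge1$ and $|s-v|\ge2$, one has $|\lfloor s\rceil^a-\lfloor v\rceil^a|\ge2$. So $W_j\le1$ implies $|z_j-v_{j-1}|\le3$ on $K$. For $2\le j<r$, it follows that

$$|v_j|\le l_j(|z_j|+|v_{j-1}|)^{q_j}\le5l_jm_{j-1}\quad\text{on }K,$$

and therefore

$$\lambda_j\le5l_j+3.\tag{20}$$

*Step 2: one gain is large.* Let $n=8000$, so that $e^{n/200-14}/n\ge10^7$. The projection of $K$ on the first $n$ coordinates satisfies the assumptions of Proposition 1, with $d=1$ and control bound $m_n$. Part (i) gives

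$$(\lambda_1\cdots\lambda_n)^{1/n}\ge10^7\lambda_1.$$

Hence $\lambda_j\ge10^7\lambda_1$ for some $2\le j\le n$. Lemma 2 at order two, applied to $z_2$, gives $m_2\le8e\sqrt{m_1m_3}$, so $\lambda_3\ge\lambda_2/500$.

Since $\lambda_1\ge m_1/2$, there is in all cases an index $3\le j\le n$ with $\lambda_j\ge10^4m_1$. By (20), $l_j\ge1024\,m_1$.

*Step 3: propagation.* The conclusion of Lemma 4 can be written $l_{i+1}/512\ge(l_i/512)^{3/2}$. Iterating from the index $j$, we obtain

$$l_r\ge512\,(2m_1)^E,\qquad E=(3/2)^{r-n}.$$

This proves the bound on $l_r$.

The point $(0,\dots,0,1)$ lies in $K$, and $|\omega|=l_r$ there, so $U\ge l_r$. A solution starting in $K$ with $|z_1|=A$ needs time at least $A/m_1\ge1/m_1$ to reach the origin. For $r\ge8100$ we have $E\ge r$, and thus

$$S\ge m_1^{-1}(l_r/2)^{1/r}\ge m_1^{-1}(2m_1)^{E/r}\ge2^{E/r}.\qquad∎$$

**Remark 1.** Positive degrees do not help. Hong's function is also used for $0<\kappa\le1/r$ in [5, Theorem 2], but for $r\ge3$ no gains make it nonincreasing in that range.

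To see this, start from $z_1=z_2=0$, $z_3=1$, with all later errors zero. Then $w_2\sim t^{1/(1+\kappa)}$ and $\sigma_2=-l_2^{a_3}w_2^{1-\kappa}$ for small $t>0$. Hence

$$V\ge W_3\ge\frac{|z_3|^{a_3+1}}{a_3+1}-\sigma_2z_3=V(z(0))+l_2^{a_3}\,t^{\frac{1-\kappa}{1+\kappa}}(1+o(1)).$$

This concerns the Lyapunov inequality only, not the stability of the feedback.

### C. Gains independent of the homogeneity degree

The gains of [5] are required to work on a range of degrees that includes $\kappa=0$. At that degree, Hong's pair and the modified pair with $c=1$ both reduce to

$$w_i=z_i+l_{i-1}w_{i-1},\qquad \omega=-l_rw_r,\qquad V=\sum_i\frac{w_i^2}{2\mu_i},\tag{21}$$

with $w_1=z_1$ and $\mu_i=1$. We allow arbitrary weights $\mu_i>0$.

**Proposition 2.** Assume that $\dot V\le0$ for the pure chain closed by (21).

(i) For $1\le i<i+n\le r$,

$$\frac{l_{i+n}}{l_i}\ge2^n\Big(\frac n{n+1}\Big)^{2n}\ge e^{-2}\,2^n.$$

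The base $2$ is sharp: for $l_i=2^i$ and suitable weights, $\dot V$ is negative definite for every $r$.

(ii) If all $\mu_i=1$, then $l_{i+1}\ge(1+l_i^2)^2/(4l_i)$ for $i<r$, and $l_i\ge2\,(3/2)^{3^{i-7}}$ for $7\le i\le r$.

*Proof.* Let $\xi=\nabla V$, which ranges over $\mathbb R^r$, and set $\xi_0=\xi_{r+1}=w_{r+1}=0$. Then $w_i=\mu_i(\xi_i-l_i\xi_{i+1})$ and $\dot z_i=w_{i+1}-l_iw_i$. With $x_i=\sqrt{\mu_il_i}\,\xi_i$, we get

$$-\dot V=\sum_i\mu_i(\xi_i-l_i\xi_{i+1})(l_i\xi_i-\xi_{i-1})=\sum_{i=1}^rx_i^2-\sum_{i=1}^{r-1}s_ix_ix_{i+1}+\sum_{i=2}^{r-1}t_ix_{i-1}x_{i+1},$$

where

$$s_i=\frac{\mu_il_i^2+\mu_{i+1}}{\sqrt{\mu_i\mu_{i+1}l_il_{i+1}}}\ge2\sqrt{\frac{l_i}{l_{i+1}}},\qquad t_i=\frac{\mu_il_i}{\sqrt{\mu_{i-1}\mu_{i+1}l_{i-1}l_{i+1}}}.$$

(i) Test this form on $x_k=\cos(k\pi/4)$ and on $x_k=\sin(k\pi/4)$, for $i\le k\le i+n$, with the other coordinates zero. When the two results are added, the terms in $t_k$ cancel. The inequality of arithmetic and geometric means then gives

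$$n+1\ge\frac1{\sqrt2}\sum_{k=i}^{i+n-1}s_k\ge\sqrt2\,n\,(l_i/l_{i+n})^{1/(2n)},$$

which is the stated bound.

For $l_i=2^i$ and $\mu_{i+1}=l_i^2\mu_i$, one has $s_i=\sqrt2$ and $t_i=1/2$. The form is then Toeplitz with symbol $(\cos\theta-1/\sqrt2)^2$, so it is positive definite.

(ii) Testing on two consecutive coordinates gives $s_i\le2$, which is the first inequality. It implies $l_2\ge4/(3\sqrt3)$. Part (i) with $n=4$ then gives $l_6\ge2$, and so $l_7\ge25/8>3$. The conclusion follows from $l_{i+1}/2\ge(l_i/2)^3$. ∎

The base $2$ in (i) agrees with Kessler's classical rule for cascade control, in which each inner loop is made twice as fast as the one around it.

## V. Numerical results

We evaluate Proposition 2(ii), using that $(1+l^2)^2/(4l)$ increases for $l\ge1$. The values below are necessary conditions for Hong's function to be nonincreasing at $\kappa=0$.

The simulations of [5] use the gains $(l_1,l_2,l_3)=(1,3,10)$. Any continuation of these gains must satisfy the following bounds.

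| $i$ | 4 | 5 | 6 | 7 |
|---|---|---|---|---|
| $l_i\ge$ | $255$ | $4\cdot10^6$ | $10^{19}$ | $10^{57}$ |

Another choice of the first gains only delays this growth. Since $l_6\ge2$ always holds, every choice satisfies the next bounds.

| $i$ | 8 | 9 | 10 | 11 |
|---|---|---|---|---|
| $l_i\ge$ | $9$ | $200$ | $2\cdot10^6$ | $2\cdot10^{18}$ |

By comparison, the weighted function of Proposition 2(i) certifies $l_i=2^i$ at the same degree.

## VI. Conclusions

For a perturbed chain of $r$ integrators, the best normalized settling time compatible with a Lyapunov function of depth $d$ is $r\,e^{\Theta(r/d)}$, up to absolute constant factors. This shows how far the designs of [5] can be improved. With their own Lyapunov functions, the settling time is at least doubly exponential for large $r$. Another design of depth one reduces it to a single exponential, and no design of depth one does better. A polynomial settling time requires a depth of order at least $r/\log r$, and such a depth is sufficient.

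These bounds do not cover gains that stabilize the chain without being certified by a function of small depth. Whether the feedbacks (4) are exponentially slow for every stabilizing choice of gains remains open.
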